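\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}

\title{Distribution-free identification in structural smooth transition vector autoregressive models with nonlinear impact effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that a shock in a structural smooth transition vector autoregression can be identified from the nonlinearity of its own impact effect, without mutual independence, non-Gaussianity, or heteroskedasticity of the shocks. Consider a two-regime model with continuously varying weights and smooth, invertible impact functions that are additive across the shocks. Let some shocks enter through a linear term and a nowhere algebraic one, such as a logistic function, and let the rest enter linearly. For almost all coefficient matrices, each of the former shocks is then globally identified up to a monotone transformation. This holds for every distribution of the IID shock vector that has full support and gives the innovations a finite variance. The conditional mean, the transition function, and the form of the nonlinearity may all be unknown. More regimes are allowed under an exponential moment condition. Without additivity, we give conditions under which the shocks are identified up to one transformation common to all states. For stationary and mixing parametric two-regime models, we obtain a root-$T$ consistent two-step estimator.
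\end{abstract}

\section{Introduction}

Structural vector autoregressive (SVAR) models are used to measure the effects of economic shocks, and there is evidence that these effects vary with the state of the economy and the sign of the shock \citep{TT16,BM18}. Smooth transition vector autoregressive (STVAR) models describe the state dependence by mixing a few regimes with weights that respond to lagged observations \citep[see][]{HT13}. Identifying their shocks poses two problems. The shocks must be separated from each other. They must also be linked across the states, so that what is called the same shock in a recession and in an expansion is in fact the same.

Statistical identification usually rests on the distribution of the shocks, either on changes in their variances \citep{Rigobon03,Lewis21} or on their mutual independence and non-Gaussianity \citep{Comon94,LMS17}. \citet{Viro24} carries the latter approach over to STVAR models by writing the impact matrix as a weighted sum of regime-specific matrices. The approach faces two known objections. First, independence is a strong assumption, which fails, for instance, when the shocks share a volatility factor \citep{MPQ22}. Second, the argument needs the impact effects to be linear in the shocks. Under unrestricted nonlinearity, independence has essentially no identifying content \citep{HP99,KPM25}.

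This paper shows that in an STVAR model, nonlinear impact effects can take the place of the distributional assumptions. We keep the weighted sum of \citet{Viro24} but replace each impact matrix by an unknown smooth function of the shocks, such that every weighted sum is invertible. The shock vector is IID over time and has full support. Its components may be Gaussian, correlated, or scaled by a common serially independent factor, and they need not have a density. The conditional mean and the transition weights are unknown continuous functions, and the weights are required to vary in every region of the state space. With two regimes we assume that the innovations have finite variance, and with an unknown number of regimes that they have an exponential moment.

There are two main results. Theorem~\ref{thm:link} solves the linking problem. Under two nonlinearity conditions on the impact functions, any observationally equivalent model has the same shocks up to a transformation that does not depend on the state. Theorem~\ref{thm:main} solves both problems for models that are additive across the shocks. Suppose some shocks enter through a linear term and a nowhere algebraic one, such as a logistic function, while the others enter linearly. For almost all coefficient matrices, each of the former shocks is then identified up to a monotone transformation, among all additive models. The exceptional set of matrices does not depend on the shock distribution. A single shock with a nonlinear effect is thus identified even if all the others are linear, Gaussian, and correlated with it. Low-degree polynomials are not covered by these global results. For them we obtain only local identification within a parametric model.

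The argument starts from the Jacobian formula for a linear interpolation of maps, which is familiar from optimal transport \citep{McCann97}. When the transition weight changes and the shocks are held fixed, the innovation moves along a straight line, and the reciprocal of its conditional density is a polynomial along that line. We show that this property determines the direction of the line as a nonsingular solution of a system of polynomial equations. A competing model supplies a second family of curves, along which the coefficients of the system are algebraic functions. The true impact functions must then be algebraic along these curves, which our conditions allow only if the two families coincide. The reasoning is in the spirit of the classical principle that doubly ruled surfaces are algebraic of low degree \citep[see][]{GZ18}.

The closest results for nonlinear SVAR models use other sources of information. \citet{Viro26}, building on \citet{MHH21}, allows a general impact function but requires conditionally independent shocks from an exponential family whose parameters are shifted by an observed exogenous variable. \citet{DM26} allow dependent shocks when a transformation of the current observation is the sum of a function of the lags and the shock vector, and they obtain identification up to an orthogonal matrix. \citet{LMML23} separate dependent latent variables in additive models by a curvature argument, which we borrow in Section~\ref{sec:sep}. Their condition requires at least twice as many observed variables as latent ones, so it cannot hold in an SVAR model. Linking the shocks removes this obstacle, because it reveals the innovations that the same shocks would have produced in the other regimes.

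The linking problem is also a question about multivariate counterfactuals, which have been identified through optimal transport restrictions \citep{RSG25} or covariate heterogeneity \citep{BDP26}. We use neither. Viewed as a system with random coefficients on a common regressor, our model belongs to a class in which the joint distribution of the coefficients is generally unidentified \citep{Masten18}. The additional information here comes from having as many shocks as variables.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:ident} presents the identification results and discusses their limits. Section~\ref{sec:est} considers estimation, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{STVAR models with nonlinear impact effects}\label{sec:model}

Let $y_t$ be a $d$-dimensional time series, $d\geq 2$, and call the lag vector $x_t=(y_{t-1},\dots,y_{t-p})$ the state. We study models with $M$ regimes of the form
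\begin{equation}\label{eq:model}
y_t=\mu(x_t)+u_t,\qquad u_t=\sum_{m=1}^M\alpha_m(x_t)f_m(e_t),
\end{equation}
where $e_t\in\R^d$ contains the structural shocks and $f_m:\R^d\to\R^d$ is the impact function of Regime~$m$. The vector of transition weights $\alpha=(\alpha_1,\dots,\alpha_M)$ takes values in the simplex $\Delta_M=\{a\in\R^M:a_m\geq0,\ \sum_m a_m=1\}$. We write
\[
F_a=\sum_{m=1}^M a_mf_m\quad(a\in\R^M),\qquad f=(f_1,\dots,f_M):\R^d\to\R^{dM}.
\]
Throughout, smooth means infinitely differentiable, and $D$ denotes the Jacobian matrix. The model of \citet{Viro24} has $f_m(e)=B_me$ and a weighted sum of linear autoregressions for $\mu$.

The next assumption is imposed on the true model and on all of its competitors.

\begin{assumption}\label{as:model}
\begin{enumerate}[label=(\roman*)]
\item The vectors $e_t$ are IID, each is independent of the past observations, and their distribution $P$ has support $\R^d$. Moreover, $E\|f(e_t)\|^2<\infty$ and $Ef(e_t)=0$.
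\item The functions $\mu:\R^{dp}\to\R^d$ and $\alpha:\R^{dp}\to\Delta_M$ are continuous.
\item The function $f$ is smooth, and $F_a$ is a diffeomorphism of $\R^d$ for every $a\in\Delta_M$.
\end{enumerate}
\end{assumption}

The zero mean is a normalization that makes $\mu$ the conditional mean. Part~(iii) says that the shocks can be recovered from the observations. For two linear regimes with invertible impact matrices, it reduces to the condition in \citet{Viro24} that $B_1^{-1}B_2$ have no negative real eigenvalue.

We mark the components of a competing model with a tilde. It is \emph{observationally equivalent} to the true model if the two give the same conditional distribution of $y_t$ in every state. Since $x_t$ has full support for $t>p$, and the conditional distributions are weakly continuous in the state, this is implied by equality of the distributions of the two processes. Observational equivalence means that $\tilde\mu=\mu$ and
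\begin{equation}\label{eq:equiv}
F_{\alpha(x)}(e_t)\overset{d}{=}\tilde F_{\tilde\alpha(x)}(\tilde e_t)\quad\text{for every }x\in\R^{dp}.
\end{equation}
The shocks that the two models recover from the same data are then related by
\begin{equation}\label{eq:k}
e_t=k_{x_t}(\tilde e_t),\qquad k_x=F_{\alpha(x)}^{-1}\circ\tilde F_{\tilde\alpha(x)}.
\end{equation}
The shocks are linked if $k_x$ does not depend on $x$. They are separated if each component of $k_x$ depends on only one of its arguments.

The second assumption concerns the true weights and the range of competitors.

\begin{assumption}\label{as:weights}
\begin{enumerate}[label=(\roman*)]
\item $M\geq2$, and no nonzero polynomial in $\alpha_2(x),\dots,\alpha_M(x)$ vanishes for all $x$ in a nonempty open set.
\item Either $M=\tilde M=2$, or $E\exp(\epsilon\|f(e_t)\|)<\infty$ for some $\epsilon>0$, in which case $M$ and $\tilde M$ are arbitrary.
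\end{enumerate}
\end{assumption}

With two regimes, part~(i) only says that the weights are not constant on any open set, which holds for logistic weights. The first alternative in part~(ii) accommodates heavy tails. In neither case does the competing model have to use the true switching variable or the true form of the weights.

\section{Structural STVAR models identified by nonlinearity}\label{sec:ident}

\subsection{Linking the shocks across the states}\label{sec:link}

The counterpart of $B_1^{-1}B_2$ in our model is the matrix $L(e)=Df_1(e)^{-1}Df_2(e)$. We call the model \emph{genuinely nonlinear at $e$} if $L(e)$ has distinct, possibly complex, eigenvalues $\tau_1(e),\dots,\tau_d(e)$, and the corresponding eigenvectors $r_i(e)$ satisfy
\begin{equation}\label{eq:gn}
D\tau_i(e)\,r_i(e)\neq0,\qquad i=1,\dots,d.
\end{equation}
That is, each eigenvalue changes in the direction of its own eigenvector. The condition and its name are taken from the theory of conservation laws \citep{Lax57}. It involves only two regimes, which may be any two after relabeling. The following lemma, proven in Appendix~\ref{pf:lemma}, explains its role in the simplest case.

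\begin{lemma}\label{lem:lines}
Suppose Assumption~\ref{as:model} holds, $M=2$, and $P$ has a smooth positive density. For $s\in(0,1)$, let $R(s,\cdot)$ be the reciprocal of the density of $(1-s)f_1(e_t)+sf_2(e_t)$. Fix $s$ and $e$, and set $u=(1-s)f_1(e)+sf_2(e)$. Then $v=f_2(e)-f_1(e)$ solves
\begin{equation}\label{eq:lines}
\frac{d^i}{dw^i}R(s+w,u+wv)\Big|_{w=0}=0,\qquad i=d+1,\dots,2d.
\end{equation}
If the model is genuinely nonlinear at $e$, the Jacobian of this system with respect to $v$ is nonsingular at that solution.
\end{lemma}

The vector $v$ is the change in the innovation when the economy moves from Regime~1 to Regime~2 with the shocks held fixed. Given the weights, \eqref{eq:lines} is a system of $d$ polynomial equations in $v$ whose coefficients are determined by the distribution of the data. The lemma isolates the true solution, whatever the shock density is. To exclude the other solutions we need one more condition.

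An \emph{algebraic arc} is the image of an open interval under a nonconstant analytic map whose coordinates are algebraic functions. Its \emph{degree} is the degree of the irreducible algebraic curve that contains it.

\begin{assumption}\label{as:nonlin}
\begin{enumerate}[label=(\roman*)]
\item The true model is genuinely nonlinear at every point of a dense subset of $\R^d$.
\item For every $e$ in a dense subset of $\R^d$, no algebraic arc through $f(e)$ is contained in $f(\R^d)$.
\end{enumerate}
\end{assumption}

Neither part involves $P$, and neither is imposed on the competing model. Our first main result is proven in Appendix~\ref{pf:link}.

\begin{theorem}\label{thm:link}
Suppose Assumptions~\ref{as:model}, \ref{as:weights}, and \ref{as:nonlin} hold. For any observationally equivalent model, there is a single diffeomorphism $k$ of $\R^d$ such that $k_x=k$ for all $x\in\R^{dp}$.
\end{theorem}

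Hence, the map $F_{\alpha(x')}\circ F_{\alpha(x)}^{-1}$ is identified for all states $x$ and $x'$. It gives the innovation that the shocks realized in one state would have produced in the other. Moreover, any restrictions that identify the shocks in a single state identify them in all states. For example, the impact effects may be assumed recursive in one state only, or linear in independent non-Gaussian shocks in one state only.

\subsection{Identification of the individual shocks}\label{sec:sep}

The transformation $k$ cannot be removed without restricting the impact functions, as $f\circ k$ with the shocks $k^{-1}(e_t)$ is always an equivalent model. We call a model \emph{additive} if
\begin{equation}\label{eq:add}
f(e)=g_1(e_1)+\dots+g_d(e_d)
\end{equation}
for some functions $g_j:\R\to\R^{dM}$. The impact effect of a shock may then depend on its sign, its size, and the state, but not on the other shocks of the same period. Linear impact functions are additive. Combining Theorem~\ref{thm:link} with the argument of \citet{LMML23} gives the following result, proven in Appendix~\ref{pf:cor}.

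\begin{corollary}\label{cor:add}
Suppose Assumptions~\ref{as:model}, \ref{as:weights}, and \ref{as:nonlin} hold, the true model is additive, and the $2d$ vectors $g_j'(e_j),g_j''(e_j)$, $j=1,\dots,d$, are linearly independent for a dense set of $e$. Then every additive and observationally equivalent model has the same shocks up to their ordering and strictly monotone transformations that do not depend on the state.
\end{corollary}

We next consider a class of models for which the required conditions can be verified, and in which only some of the shocks need to have nonlinear effects. For $1\leq n\leq d$, let
\begin{equation}\label{eq:family}
f_m(e)=\phi_m+B_me+C_m\kappa(e),\qquad \kappa(e)=(\kappa_1(e_1),\dots,\kappa_n(e_n)),
\end{equation}
where $B_m$ is $(d\times d)$, $C_m$ is $(d\times n)$, and the constant $\phi_m$ sets the mean to zero. If the derivatives $\kappa_j'$ are bounded, Assumption~\ref{as:model}(iii) holds on a nonempty open set of matrices, for instance when every $B_m$ is near $I_d$ and every $C_m$ is near zero. Our second main result is proven in Appendix~\ref{pf:main}.

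\begin{theorem}\label{thm:main}
Let $\kappa_1,\dots,\kappa_n:\R\to\R$ be smooth functions whose graphs contain no algebraic arc. There is a Lebesgue null set $\mathcal N$ of matrices $[B_1:C_1:B_2:C_2]$, depending only on $d$ and these functions, with the following property. Suppose the true model has the form~\eqref{eq:family} with $[B_1:C_1:B_2:C_2]\notin\mathcal N$, and Assumptions~\ref{as:model} and \ref{as:weights} hold. Then, for every additive and observationally equivalent model, there are distinct indices $l(1),\dots,l(n)$ and diffeomorphisms $\chi_1,\dots,\chi_n$ of $\R$ such that, in every state,
\begin{equation}\label{eq:concl}
e_{jt}=\chi_j(\tilde e_{l(j)t}),\qquad j=1,\dots,n.
\end{equation}
\end{theorem}

The condition on $\kappa_j$ holds for every real-analytic function that is not algebraic. One example is the logistic function $\Lambda(z)=(1+\exp(-z))^{-1}$, which lets small and large shocks have different marginal effects. Others are $z\Lambda(z)$ and $\log(1+\exp z)$, which let the marginal effect change smoothly with the sign of the shock. The competing model need not have the form~\eqref{eq:family}, so neither $n$ nor the functions $\kappa_j$ have to be known.

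With two regimes, most algebraic functions can be admitted as well, as is proven in Appendix~\ref{pf:degree}.

\begin{proposition}\label{prop:degree}
There is an integer $\nu_d$, depending only on $d$, such that if $M=\tilde M=2$, Theorems~\ref{thm:link} and \ref{thm:main} and Corollary~\ref{cor:add} remain valid when only the algebraic arcs of degree at most $\nu_d$ are excluded.
\end{proposition}

Among the real-analytic functions $\kappa_j$, those left out in the two-regime case thus belong to a finite-dimensional family, much as the Gaussian densities do in identification by non-Gaussianity.

\subsection{Labeling the shocks and the limits of the results}\label{sec:limits}

Theorem~\ref{thm:main} identifies a shock as a time series, up to its sign and the scale on which it is measured. Giving it an economic name still takes outside information, but this is needed only once and not separately for each regime. The generalized impulse response functions of \citet{KPP96} are built from conditional expectations given $e_{jt}$ and the lags, so they are identified, up to the same rescaling of the shock, whenever they exist. If the shocks are dependent, these responses include the accompanying movements of the other shocks. When $n=d$, the responses with the other shocks held fixed are identified too, and mutual independence becomes an overidentifying restriction.

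Some nonlinearity is necessary: if all the impact functions are linear, any invertible linear transformation of $e_t$ gives an equivalent additive model. Gradual transitions matter as well. To see that Theorem~\ref{thm:link} has no counterpart for threshold weights, take standard Gaussian shocks and compose $f_2$ with a rotation through a small angle that depends smoothly on $\|e\|^2$ and vanishes for large $\|e\|$. This changes the shocks in Regime~2 only, and leaves the distribution in both regimes intact.

Assumption~\ref{as:nonlin}(ii) cannot be dropped from Theorem~\ref{thm:link} either. Let $d=M=2$, let $e_t$ be standard Gaussian, write $s$ for the weight of Regime~2, and consider the two models
\begin{equation}\label{eq:example}
F_s^{\pm}(e)=\big((1+\|e\|^2)(e_1\mp se_2),\ e_2\pm se_1\big).
\end{equation}
Appendix~\ref{pf:example} shows that they are observationally equivalent and that $F^+$ satisfies Assumption~\ref{as:nonlin}(i). Yet their shocks differ by a rotation through the state-dependent angle $2\arctan s$. We do not know whether Assumption~\ref{as:nonlin}(i) is necessary, or whether Theorem~\ref{thm:main} extends to low-degree polynomials.

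\section{Estimation}\label{sec:est}

Although Lemma~\ref{lem:lines} involves high-order derivatives of a density, estimating a parametric model does not require them. It is enough to choose the parameter that makes the recovered shocks independent of the transition weight, in the manner of \citet{Manski83} and \citet{BW02}.

Let $M=2$, write $s_t=\alpha_2(x_t)$, and write $F_s$ for $F_{(1-s,s)}$. Let $f^\theta$ be a family of impact functions indexed by $\theta$ in a compact subset $\Theta$ of a Euclidean space, with true value $\theta_0\in\Theta$. For $\theta$ in a neighborhood of $\Theta$, we assume that $f^\theta(e)$ is jointly smooth in $(\theta,e)$ and satisfies Assumption~\ref{as:model}(iii). We also assume that the family is normalized, in the sense that a change in $\theta$ is not merely a transformation of the shocks:
\begin{enumerate}[label=(\alph*)]
\item $f^\theta(\R^d)\neq f^{\theta_0}(\R^d)$ for every $\theta\neq\theta_0$ in $\Theta$;
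\item there is no $\dot\theta\neq0$ such that $D_\theta f^{\theta_0}(e)\dot\theta$ lies in the column space of $D_ef^{\theta_0}(e)$ for all $e$.
\end{enumerate}
Consider, for example, the family~\eqref{eq:family} with $n=d$, $\kappa_j=\Lambda$, free $\phi_m,B_m,C_m$, and true matrices outside $\mathcal N$. It satisfies Assumption~\ref{as:nonlin} and Condition~(b), while Condition~(a) amounts to fixing the ordering and signs of the shocks (see Appendix~\ref{pf:est}).

The first step estimates $\mu$ and $\alpha$. We require that it deliver residuals $\hat u_t$ and weights $\hat s_t\in[0,1]$ with
\begin{equation}\label{eq:first}
\frac1T\sum_{t=1}^T\big(\|\hat u_t-u_t\|+|\hat s_t-s_t|\big)=O_p(T^{-1/2}).
\end{equation}
This holds if $\mu$ and $\alpha$ are Lipschitz in finitely many parameters, with integrable Lipschitz constants, and these parameters are estimated at the rate $T^{-1/2}$, for instance by nonlinear least squares under its usual conditions.

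For the second step, fix smooth, compactly supported functions $\varphi_1,\varphi_2,\dots$ on $\R^d$ such that every smooth, compactly supported function is a $C^1$ limit of members of the sequence with supports in a common compact set. Let $\hat\gamma_{ij}(\theta)$ be the sample covariance between $\varphi_i((F^\theta_{\hat s_t})^{-1}(\hat u_t))$ and $\hat s_t^{\,j}$, and define
\begin{equation}\label{eq:est}
\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{i,j\geq1}\omega_{ij}\,\hat\gamma_{ij}(\theta)^2.
\end{equation}
The constants $\omega_{ij}>0$ are chosen so that $\sum_{i,j}\omega_{ij}j^2c_i^2<\infty$. Here $c_i$ is a finite bound for $\varphi_i((F_s^\theta)^{-1}(u))$ and its derivatives in $(\theta,s,u)$ up to order $\dim\theta+1$, over $s\in[0,1]$, $u\in\R^d$, and $\theta$ in a compact neighborhood of $\Theta$. The next result is proven in Appendix~\ref{pf:est}.

\begin{proposition}\label{prop:est}
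In the above setting, suppose $y_t$ is strictly stationary and geometrically $\beta$-mixing, and that \eqref{eq:first}, Conditions~(a) and (b), and Assumptions~\ref{as:model}, \ref{as:weights}(i), and \ref{as:nonlin} hold. Then $\hat\theta-\theta_0=O_p(T^{-1/2})$. Without Condition~(a) and Assumption~\ref{as:nonlin}(ii), the same holds when $\Theta$ is a sufficiently small closed ball around $\theta_0$.
\end{proposition}

The second statement covers genuinely nonlinear polynomial impact functions of any degree. The proposition is asymptotic, and Section~\ref{sec:limits} suggests that the estimates will be imprecise when the impact effects are nearly linear or the transitions nearly abrupt.

\section{Conclusion}\label{sec:concl}

Writing the impact effects as a weighted sum over the regimes has identifying content of its own once these effects are nonlinear in the shocks. Under our nonlinearity and moment conditions, gradual transitions link the shocks across all states of the economy. In additive models of the form~\eqref{eq:family}, they also identify each shock with a nowhere algebraic effect, for almost all coefficient matrices and whatever the dependence between the shocks is.

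The results rely on the impact functions being smooth and invertible and on the shock vector being independent of the state. They do not cover kinks in the impact functions or predictable changes in the shock distribution that the regimes fail to capture. These cases, and inference that is robust to weak nonlinearity, remain open.

\appendix

\section{Auxiliary results}\label{sec:aux}

We use $(a_2,\dots,a_M)$ as coordinates on $\Delta_M$ and write $\iota_m$ for the $m$th unit vector of $\R^M$. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is \emph{Nash} if it is smooth and has a semialgebraic graph, which is locally the same as being analytic and algebraic. We need the following facts from \citet[Chapters~2, 8, and 9]{BCR98}.
\begin{enumerate}[label=(N\arabic*)]
\item Nash functions are closed under sums, products, division by nonvanishing functions, composition, and differentiation. The function given by the implicit function theorem from Nash equations with a nonsingular Jacobian is Nash.
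\item A semialgebraic set is a finite disjoint union of Nash manifolds. It has finitely many connected components, each of them semialgebraic.
\item The critical values of a Nash map from a Nash manifold to a Euclidean space lie in the zero set of a nonzero polynomial.
\end{enumerate}

\subsection{Genuine nonlinearity as a rank condition}

For $a\in\R^M$ and $e\in\R^d$, define
\[
K(a,e)=DF_a(e),\qquad J(a,e)=\det K(a,e),\qquad N(a,e)=D_eJ(a,e)\adj K(a,e),
\]
where $\adj$ denotes the adjugate matrix. The scalar $J$ and the row vector $N$ are homogeneous polynomials in $a$ of degrees $d$ and $2d-1$. For linearly independent $a,b\in\R^M$, call $(a,b,e)$ \emph{regular} if the identity
\begin{equation}\label{eq:regular}
N(a+wb,e)\,\xi=q(w)\,J(a+wb,e)\quad\text{for all }w,
\end{equation}
with $\xi\in\R^d$ and $q$ a polynomial of degree at most $d-1$, forces $\xi=0$ and $q=0$.

Comparing coefficients in \eqref{eq:regular} gives $2d$ linear equations in $2d$ unknowns. Their determinant $\delta(a,b,e)$ is a polynomial in $a$, $b$, and the first two derivatives of $f$ at $e$, and regularity means $\delta(a,b,e)\neq0$. After homogenization, \eqref{eq:regular} is an identity between forms on the plane spanned by $a$ and $b$, with $q$ a form of degree $d-1$. Regularity therefore depends on $(a,b)$ only through this plane.

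\begin{alemma}\label{lem:rank}
If $Df_1(e)$ is invertible and $L(e)$ has distinct eigenvalues, then $(\iota_1,\iota_2,e)$ is regular if and only if \eqref{eq:gn} holds.
\end{alemma}

\begin{proof}
Use the basis $a=\iota_2$, $b=-\iota_1$, so that $K=Df_1(L-wI_d)$ and $J=\det(Df_1)\prod_i(\tau_i-w)$. Let $l_1',\dots,l_d'$ be the rows of $[r_1:\dots:r_d]^{-1}$, and let $\beta_i=\prod_{j\neq i}(\tau_j-\tau_i)\neq0$. At $w=\tau_i(e)$,
\[
D_eJ=\det(Df_1)\,\beta_i\,D\tau_i,\qquad \adj K=\det(Df_1)\,\beta_i\,r_il_i'(Df_1)^{-1}.
\]
At this value of $w$, $N\xi$ is thus a nonzero multiple of $(D\tau_i\,r_i)\,l_i'(Df_1)^{-1}\xi$. Since regularity is the nonvanishing of a determinant, we may let $\xi$ and $q$ be complex. As $J$ has $d$ simple roots, \eqref{eq:regular} holds for some $q$ exactly when these $d$ numbers vanish. This forces $\xi=0$, and then $q=0$, if and only if every $D\tau_i\,r_i$ is nonzero.
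\end{proof}

\begin{alemma}\label{lem:Q}
Let $a_0$ be interior to $\Delta_M$, and let $\varrho$ be a smooth nonvanishing function near $e_0$. Define $R$ near $(a_0,F_{a_0}(e_0))$ by
\begin{equation}\label{eq:R}
R(a,F_a(e))=J(a,e)/\varrho(e).
\end{equation}
For $b\neq0$ with $\sum_mb_m=0$, let
\[
Q_i^b(a,u,v)=\frac{d^i}{dw^i}R(a+wb,u+wv)\Big|_{w=0},\qquad Q^b=(Q^b_{d+1},\dots,Q^b_{2d}).
\]
Then $Q^b(a,F_a(e),F_b(e))=0$ for $(a,e)$ near $(a_0,e_0)$. If $(a,b,e)$ is regular, $D_vQ^b$ is nonsingular at this solution.
\end{alemma}

\begin{proof}
With $u=F_a(e)$ and $v=F_b(e)$, we have $u+wv=F_{a+wb}(e)$. Hence $R(a+wb,u+wv)=J(a+wb,e)/\varrho(e)$ is a polynomial in $w$ of degree at most $d$, which gives the first claim.

Differentiating \eqref{eq:R} with respect to $e$ gives, for $\xi\in\R^d$,
\begin{equation}\label{eq:DR}
D_uR(a+wb,u+wv)\,\xi=\frac{N\xi}{\varrho J}+D(1/\varrho)\,(\adj K)\,\xi,
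\end{equation}
where $K$, $J$, and $N$ are evaluated at $(a+wb,e)$. The last term is a polynomial in $w$ of degree at most $d-1$. Moreover, $D_vQ_i^b\,\xi$ equals $i$ times the derivative of order $i-1$ of \eqref{eq:DR} at $w=0$.

Suppose $D_vQ^b\,\xi=0$. Then the Taylor coefficients of $N\xi/J$ of orders $d,\dots,2d-1$ vanish, so $N\xi-qJ=O(w^{2d})$ for a polynomial $q$ of degree at most $d-1$. The left side is a polynomial of degree at most $2d-1$, so it is zero. Regularity gives $\xi=0$.
\end{proof}

\subsection{Removing the need for a density}

For a smooth vector field $W$ on $\R^d$, write $W\varphi=(D\varphi)W$. We say that $W$ \emph{preserves} $P$ if $\int W\varphi\,dP=0$ for every smooth, compactly supported $\varphi$.

\begin{alemma}\label{lem:smooth}
Let $P$ have support $\R^d$. Every point of some dense open set $\mathcal E\subset\R^d$ has a neighborhood on which there is a smooth $\varrho>0$ with $\dv(\varrho W)=0$ for all $W$ that preserve $P$.
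\end{alemma}

\begin{proof}
The fields that preserve $P$ form a linear space $\mathfrak g$. It is closed under the Lie bracket, because $[W,V]\varphi=W(V\varphi)-V(W\varphi)$. The dimension of $\{W(e):W\in\mathfrak g\}$ is bounded and lower semicontinuous in $e$, so it is locally constant on a dense open set $\mathcal E$. Fix $e_0\in\mathcal E$. If the dimension at $e_0$ is zero, take $\varrho=1$. Otherwise choose $W_1,\dots,W_r\in\mathfrak g$ that form a basis of this space at every point of a neighborhood $\mathcal U$ of $e_0$.

On $\mathcal U$, any $W\in\mathfrak g$ equals $\sum_i\lambda_iW_i$ with smooth $\lambda_i$. For $\varphi$ compactly supported in $\mathcal U$,
\[
0=\sum_i\int W_i(\lambda_i\varphi)\,dP-\int W\varphi\,dP=\int\varphi\sum_iW_i\lambda_i\,dP.
\]
By continuity and full support, $\sum_iW_i\lambda_i=0$ on $\mathcal U$. Therefore $\dv W=\sum_i\lambda_i\dv W_i$.

Lift each field to $\mathcal U\times\R$, with last coordinate $z$, by setting $\bar W=W-(\dv W)\partial_z$. We have just shown that $\bar W=\sum_i\lambda_i\bar W_i$. Since $\dv[W,V]=W\dv V-V\dv W$, the bracket of two lifts is the lift of the bracket. Hence $\bar W_1,\dots,\bar W_r$ span an involutive field of $r$-planes, which does not contain $\partial_z$. By the Frobenius theorem, it has a first integral near $(e_0,0)$ with a nonzero derivative in $z$. The level set of this integral through $(e_0,0)$ is a graph $z=\ell(e)$, and every $\bar W$ is tangent to it. That is, $W\ell=-\dv W$, and we take $\varrho=\exp\ell$.
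\end{proof}

\subsection{A competing model generates algebraic arcs}

A \emph{matching} is a Nash map $\psi$ from an open semialgebraic subset $A$ of the interior of $\Delta_M$ to $\Delta_{\tilde M}$ such that $F_a(e_t)\overset{d}{=}\tilde F_{\psi(a)}(\tilde e_t)$ for all $a\in A$. For a matching, write $h_a=F_a^{-1}\circ\tilde F_{\psi(a)}$. By the inverse function theorem, $(a,\tilde e)\mapsto(a,h_a(\tilde e))$ is a diffeomorphism of $A\times\R^d$.

\begin{alemma}\label{lem:alg}
Suppose Assumptions~\ref{as:model} and \ref{as:nonlin}(i) hold, and let $\psi$ be a matching. For every $(a_0,\tilde e_0)$ in a dense open subset of $A\times\R^d$, the map $a\mapsto f(h_a(\tilde e_0))$ is Nash near $a_0$.
\end{alemma}

\begin{proof}
If the model is genuinely nonlinear at $e$, Lemma~\ref{lem:rank} shows that the polynomial $a\mapsto\delta(a,\iota_2-\iota_1,e)$ is nonzero at $a=\iota_1$. It is thus nonzero on a dense subset of $\Delta_M$. It follows that the pairs $(a_0,\tilde e_0)$ for which $e_0=h_{a_0}(\tilde e_0)$ satisfies $e_0\in\mathcal E$ and $\delta(a_0,\iota_2-\iota_1,e_0)\neq0$ form a dense open set. Fix such a pair. Take $\varrho$ near $e_0$ from Lemma~\ref{lem:smooth}, and define $R$ by \eqref{eq:R}.

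\textbf{Part 1.} We first express $R$ through the competing model. Define the fields $W_{a,m}$, $m=2,\dots,M$, by $\partial h_a/\partial a_m=W_{a,m}\circ h_a$. Since $h_a$ maps $\tilde P$ to $P$, the integral $\int\varphi\circ h_a\,d\tilde P$ does not depend on $a$. For compactly supported $\varphi$, the supports of the integrands stay in a compact set locally in $a$, so we may differentiate under the integral sign. This shows that every $W_{a,m}$ preserves $P$.

By Liouville's formula, near $(a_0,\tilde e_0)$,
\[
\frac{\partial}{\partial a_m}\big\{\varrho(h_a(\tilde e))\det Dh_a(\tilde e)\big\}=\dv(\varrho W_{a,m})(h_a(\tilde e))\,\det Dh_a(\tilde e)=0.
\]
The expression in braces is therefore a smooth nonvanishing function $\tilde\varrho(\tilde e)$ of $\tilde e$ alone. Write $\tilde K=D\tilde F_{\psi(a)}(\tilde e)$ and $\tilde J=\det\tilde K$. As $\tilde J=J(a,h_a(\tilde e))\det Dh_a(\tilde e)$, we obtain
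\begin{equation}\label{eq:Rtilde}
R(a,\tilde F_{\psi(a)}(\tilde e))=\tilde J/\tilde\varrho(\tilde e).
\end{equation}

\textbf{Part 2.} We next show that the derivatives of $R$ are Nash in $a$ when $\tilde e$ is held fixed. Let $\mathcal R$ be the ring of functions near $(a_0,\tilde e_0)$ generated by the Nash functions of $a$, the smooth functions of $\tilde e$, and $1/\tilde J$. It is closed under differentiation, and it contains the entries of $\tilde F_{\psi(a)}(\tilde e)=\sum_m\psi_m(a)\tilde f_m(\tilde e)$ and of $\tilde K^{-1}$. For a smooth function $G(a,u)$, write $G^\dagger(a,\tilde e)=G(a,\tilde F_{\psi(a)}(\tilde e))$. The chain rule gives
\begin{equation}\label{eq:chain}
(D_uG)^\dagger=(D_{\tilde e}G^\dagger)\tilde K^{-1},\qquad
(D_aG)^\dagger=D_aG^\dagger-(D_uG)^\dagger\,D_a\tilde F_{\psi(a)}(\tilde e).
\end{equation}
By \eqref{eq:Rtilde}, $R^\dagger\in\mathcal R$. By induction, $G^\dagger\in\mathcal R$ for every partial derivative $G$ of $R$. In particular, $G^\dagger(\cdot,\tilde e_0)$ is Nash. With $u(a)=\tilde F_{\psi(a)}(\tilde e_0)$, the functions $Q_i^b(a,u(a),v)$ are thus polynomials in $v$ with coefficients that are Nash in $a$.

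\textbf{Part 3.} By continuity of $\delta$, there is a basis $b^1,\dots,b^{M-1}$ of $\{b:\sum_mb_m=0\}$, consisting of vectors near $\iota_2-\iota_1$, such that each $(a_0,b^i,e_0)$ is regular. By Lemma~\ref{lem:Q}, the continuous function $v^i(a)=F_{b^i}(h_a(\tilde e_0))$ solves $Q^{b^i}(a,u(a),v)=0$, and the Jacobian in $v$ is nonsingular at $a_0$. By (N1), $v^i$ is Nash near $a_0$. So is $F_a(h_a(\tilde e_0))=u(a)$. Since $a,b^1,\dots,b^{M-1}$ form a basis of $\R^M$, these linear combinations can be solved for the vectors $f_m(h_a(\tilde e_0))$, which are therefore Nash in $a$.
\end{proof}

\subsection{Unknown transition weights}

The weights are only assumed continuous. The next lemma shows that it is nevertheless enough to study matchings.

\begin{alemma}\label{lem:weights}
Suppose Assumptions~\ref{as:model} and \ref{as:weights} and Equation~\eqref{eq:equiv} hold, and $f_1\neq f_2$. Fix $j$. If the $j$th component of $D_ah_a(\tilde e)$ vanishes identically for every matching, then the $j$th component of $k_x$ does not depend on $x$.
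\end{alemma}

\begin{proof}
\textbf{Part 1.} We construct a semialgebraic set $S\subset\Delta_M\times\Delta_{\tilde M}$ that contains every pair $(\alpha(x),\tilde\alpha(x))$ and is such that $F_a(e_t)\overset d=\tilde F_{\tilde a}(\tilde e_t)$ for all $(a,\tilde a)\in S$.

If $M=\tilde M=2$, let $S$ be the set of these pairs itself, which is connected. Define
\begin{equation}\label{eq:sigma}
\sigma(s)=E\|(1-s)f_1(e_t)+sf_2(e_t)\|^2,
\end{equation}
and define $\tilde\sigma$ likewise. Both are polynomials of degree at most two, and $\sigma$ has the leading coefficient $E\|f_2(e_t)-f_1(e_t)\|^2>0$. Thus $S$ lies in the conic $\sigma(a_2)=\tilde\sigma(\tilde a_2)$. Apart from finitely many points, the conic is a finite disjoint union of semialgebraic arcs that are open in it. A connected subset meets each arc in at most two intervals, so $S$ is semialgebraic.

Under the second alternative of Assumption~\ref{as:weights}(ii), let $\mathcal V$ be the linear space of those $\tilde a\in\R^{\tilde M}$ for which $\tilde F_{\tilde a}(\tilde e_t)$ has moments of all orders. It contains every $\tilde\alpha(x)$. Let $S$ be the set of $(a,\tilde a)\in\Delta_M\times(\Delta_{\tilde M}\cap\mathcal V)$ for which all moments of $F_a(e_t)$ and $\tilde F_{\tilde a}(\tilde e_t)$ agree. These are polynomial equations on $\R^M\times\mathcal V$, and by Hilbert's basis theorem finitely many of them define $S$. A distribution with an exponential moment is determined by its moments, so $S$ has the required properties.

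\textbf{Part 2.} Partition $S$ into finitely many Nash manifolds by (N2). By (N3), there is a nonzero polynomial $\pi(a_2,\dots,a_M)$ that vanishes on the boundary of $\Delta_M$ and at the critical values of the projection $(a,\tilde a)\mapsto a$ from each manifold. The set $S\cap\{\pi\neq0\}$ is then a finite union of connected Nash manifolds $S_i$ on which the projection is a submersion.

By (N1), $S_i$ has local Nash coordinates $(a,z)$, where $z$ may be absent. Letting $z$ be any affine function of $a$ through a given point yields, near that point, a matching whose graph lies in $S_i$. The tangent spaces of these graphs span the tangent space of $S_i$. By hypothesis, the $j$th component of $F_a^{-1}(\tilde F_{\tilde a}(\tilde e))$ therefore has zero derivative on $S_i$ for each $\tilde e$, and so it is constant there.

Consequently, as $x$ ranges over the set where $\pi(\alpha(x))\neq0$, the $j$th component of $k_x$ is one of finitely many distinct functions. This set is dense by Assumption~\ref{as:weights}(i). Since $k_x(\tilde e)$ is continuous in $x$, the states at which the $j$th component equals a given one of these functions form a closed set. These finitely many closed sets are disjoint and cover $\R^{dp}$, so one of them is all of $\R^{dp}$.
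\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:lines}}\label{pf:lemma}

Let $\varrho$ be the density of $P$. By the change of variables formula, the reciprocal density of $F_a(e_t)$ is the function in \eqref{eq:R}, up to a constant sign. Apply Lemma~\ref{lem:Q} with $a=(1-s,s)$ and $b=(-1,1)$. These vectors span $\R^2$, so $(a,b,e)$ is regular under genuine nonlinearity by Lemma~\ref{lem:rank}.\qed

\subsection{Proof of Theorem~\ref{thm:link}}\label{pf:link}

Let $\psi$ be a matching, and suppose that $D_ah_a(\tilde e)\neq0$ at some point. Then this holds on a nonempty open subset of the set in Lemma~\ref{lem:alg}. Choose $(a_0,\tilde e_0)$ in this subset so that $e_0=h_{a_0}(\tilde e_0)$ belongs to the dense set in Assumption~\ref{as:nonlin}(ii). Along a suitable short segment through $a_0$, the map $a\mapsto f(h_a(\tilde e_0))$ is Nash, and it is nonconstant because $f$ is injective. Its image is an algebraic arc in $f(\R^d)$ through $f(e_0)$, which is a contradiction.

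Hence $D_ah_a=0$ for every matching. Genuine nonlinearity implies $f_1\neq f_2$, so Lemma~\ref{lem:weights} applies to every component of $k_x$.\qed

\subsection{Proof of Corollary~\ref{cor:add}}\label{pf:cor}

By Theorem~\ref{thm:link}, $F_{\alpha(x)}\circ k=\tilde F_{\tilde\alpha(x)}$ is additive for every $x$. The vectors $\alpha(x)$ span $\R^M$ by Assumption~\ref{as:weights}(i), so $f\circ k$ is additive. Write $k_j$ for the components of $k$ and $\partial_i=\partial/\partial\tilde e_i$. For $i\neq l$,
\[
0=\partial_i\partial_l(f\circ k)=\sum_{j=1}^d\big\{g_j''(k_j)\,\partial_ik_j\,\partial_lk_j+g_j'(k_j)\,\partial_i\partial_lk_j\big\}.
\]
By linear independence on a dense set and continuity,
\begin{equation}\label{eq:cross}
\partial_ik_j\,\partial_lk_j=0\quad\text{on }\R^d\text{ for all }i\neq l.
\end{equation}
The gradient of $k_j$ never vanishes, so the open sets $\{\partial_lk_j\neq0\}$, $l=1,\dots,d$, are disjoint and cover $\R^d$. One of them is therefore all of $\R^d$, and $k_j$ is a strictly monotone function of a single coordinate $l(j)$. As $k_j$ is a component of a diffeomorphism of $\R^d$, this function is a diffeomorphism of $\R$, and the indices $l(j)$ are distinct.\qed

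\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

The proof has three parts: we define the null set, link the first $n$ shocks across the states, and then separate them.

\textbf{Part 1.} The graph of $\kappa_j$ contains no line segment, so $\kappa_j''\neq0$ on a dense open set. Fix a countable dense set $\mathcal D\subset\R^d$ on which $\kappa_1''(e_1)\neq0$. Partition $B_m=[B_m^*:B_m^\circ]$, where $B_m^*$ has $n$ columns. Let $\mathcal N$ be the set on which at least one of the following conditions fails:
\begin{enumerate}[label=(G\arabic*)]
\item the matrix $\boldsymbol B=\begin{bmatrix}B_1&C_1\\B_2&C_2\end{bmatrix}$ has full column rank;
\item if $n<d$, then $\lambda_1B_1^\circ+\lambda_2B_2^\circ$ has full column rank for every nonzero $\lambda\in\mathbb C^2$;
\item at every $e\in\mathcal D$, $Df_1(e)$ is invertible and the model is genuinely nonlinear.
\end{enumerate}

Condition (G1) fails on a null set, because $d+n\leq2d$. The complex matrices for which (G2) fails form an algebraic set, as the projection of an algebraic set along the projective line is algebraic. This set does not contain the pair $B_1^\circ=[I_{d-n}:0]'$, $B_2^\circ=[0:I_{d-n}]'$, so its real points form a null set.

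For (G3), fix $e\in\mathcal D$. By Lemma~\ref{lem:rank}, it suffices that three polynomials in the matrices be nonzero: $\det Df_1(e)$, the discriminant of $w\mapsto\det(Df_2(e)-wDf_1(e))$, and $\delta(\iota_1,\iota_2,e)$. We exhibit one point where all three are. Take $B_1=I_d$ and $C_1=0$, and let the only nonzero entry of $C_2$ be a one in position $(1,1)$. Choose $B_2$ so that $L(e)=Df_2(e)$ is symmetric, with distinct eigenvalues and orthonormal eigenvectors $r_i$ whose first entries $r_{i1}$ are all nonzero. Only the $(1,1)$ entry of $L$ varies, and it varies only with $e_1$, at the rate $\kappa_1''(e_1)$. Hence $\partial\tau_i/\partial e_1=\kappa_1''(e_1)r_{i1}^2$ and
\[
D\tau_i(e)\,r_i=\kappa_1''(e_1)\,r_{i1}^3\neq0.
\]
Thus (G3) fails at a given $e$ only on a null set. As $\mathcal D$ is countable, $\mathcal N$ is null.

\textbf{Part 2.} Suppose the true matrices are outside $\mathcal N$. Assumption~\ref{as:nonlin}(i) holds by (G3). Let $\psi$ be a matching, and let $(a_0,\tilde e_0)$ be in the set given by Lemma~\ref{lem:alg}. By (G1), $(e,\kappa(e))$ is an affine function of $f(e)$. Hence, for $j\leq n$, both the $j$th component $z(a)$ of $h_a(\tilde e_0)$ and $\kappa_j(z(a))$ are Nash near $a_0$. If $Dz(a_0)\neq0$, restricting them to a suitable segment gives an algebraic arc in the graph of $\kappa_j$, contrary to the hypothesis.

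The $j$th component of $D_ah_a$ therefore vanishes on a dense set, and by continuity everywhere. By Lemma~\ref{lem:weights}, we can write $k_x=(k^*,k_x^\circ)$, where $k^*=(k_1,\dots,k_n)$ does not depend on $x$.

\textbf{Part 3.} Fix $\tilde e$ and $i\neq l$. Write $\kappa(k^*)=(\kappa_1(k_1),\dots,\kappa_n(k_n))$, and define the vectors
\[
\xi_m=B_m^*\,\partial_i\partial_lk^*+C_m\,\partial_i\partial_l\{\kappa(k^*)\},\qquad m=1,\dots,M,
\]
evaluated at $\tilde e$. They do not depend on $x$. Since $F_{\alpha(x)}\circ k_x=\tilde F_{\tilde\alpha(x)}$ is additive,
\[
\sum_m\alpha_m(x)\xi_m+\Big(\sum_m\alpha_m(x)B_m^\circ\Big)\partial_i\partial_lk_x^\circ=0\quad\text{for all }x.
\]
So all minors of order $d-n+1$ of the matrix $[\sum_ma_mB_m^\circ:\sum_ma_m\xi_m]$ vanish at every $a=\alpha(x)$. They are homogeneous polynomials in $a$, and by Assumption~\ref{as:weights}(i) they vanish identically. If $n=d$, this says that $\xi_1=\xi_2=0$.

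If $n<d$, set $a=(\lambda_1,\lambda_2,0,\dots,0)$. By (G2), for each nonzero $\lambda\in\mathbb C^2$ there is a unique $\eta(\lambda)$ with
\[
\lambda_1\xi_1+\lambda_2\xi_2=(\lambda_1B_1^\circ+\lambda_2B_2^\circ)\,\eta(\lambda).
\]
By Cramer's rule, $\eta$ is a holomorphic function on the complex projective line, so it is constant. Hence $\xi_m=B_m^\circ\eta$ for $m=1,2$.

In both cases, (G1) implies that $\partial_i\partial_lk_j=0$ and $\partial_i\partial_l\{\kappa_j(k_j)\}=0$ for $j\leq n$. Together these give $\kappa_j''(k_j)\,\partial_ik_j\,\partial_lk_j=0$ at every $\tilde e$. As a component of a diffeomorphism, $k_j$ is an open map, so $\kappa_j''(k_j)\neq0$ on a dense set. Thus \eqref{eq:cross} holds for $j\leq n$, and the argument following that equation gives \eqref{eq:concl}.\qed

\subsection{Proof of Proposition~\ref{prop:degree}}\label{pf:degree}

We bound the degree of the arcs in Lemma~\ref{lem:alg}. Write $s=a_2$ and $\tilde s=\psi_2(a)$. A matching satisfies $\sigma(s)=\tilde\sigma(\tilde s)$, with $\sigma$ as in \eqref{eq:sigma}. Remove from the dense open set of Lemma~\ref{lem:alg} the one value of $s$ at which $\sigma'(s)=0$. Then $\tilde\sigma'(\tilde s)\neq0$ and $d\tilde s/ds=\sigma'(s)/\tilde\sigma'(\tilde s)$.

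The coefficients of $Q^b$, with $b=(-1,1)$, are obtained from \eqref{eq:Rtilde} by at most $2d$ applications of \eqref{eq:chain}. At $\tilde e=\tilde e_0$, they are therefore polynomials in $(s,\tilde s)$ divided by powers of $\tilde J\tilde\sigma'(\tilde s)$, with degrees and powers bounded in terms of $d$ alone. Put $z_m=f_m(h_a(\tilde e_0))$ and $v=z_2-z_1$. After clearing denominators, the curve $s\mapsto(s,\tilde s,v,z_1,z_2)$ solves the $3d+1$ polynomial equations
\begin{gather*}
\sigma(s)=\tilde\sigma(\tilde s),\qquad Q^b=0,\qquad z_2-z_1=v,\\
(1-s)z_1+sz_2=(1-\tilde s)\tilde f_1(\tilde e_0)+\tilde s\tilde f_2(\tilde e_0).
\end{gather*}
Their Jacobian in $(\tilde s,v,z_1,z_2)$ is block triangular and nonsingular, so the curve lies on a one-dimensional irreducible component of the complex solution set. By B\'ezout's inequality \citep[Example~12.3.1]{Fulton98}, the degree of any component is at most the product of the degrees of the equations, which is bounded by some $\nu_d\geq1$.

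Affine maps do not increase the degree of a curve. Hence the arcs constructed in Appendices~\ref{pf:link} and \ref{pf:main} have degree at most $\nu_d$. The only other arcs excluded there are line segments.\qed

\subsection{Verification of the example in Equation~\eqref{eq:example}}\label{pf:example}

Let $G(e)=((1+\|e\|^2)e_1,e_2)$, which is a diffeomorphism of $\R^2$, and let $O_s$ be the rotation through $\arctan s$. Then $F_s^\pm(e)=\sqrt{1+s^2}\,G(O_{\pm s}e)$. Both maps are odd diffeomorphisms and affine in $s$. By rotation invariance they give the same distribution, and $(F_s^+)^{-1}\circ F_s^-=O_{-s}^2$.

The Jacobian determinant of $F_s^+$ is $J=(1+s^2)(1+\|e\|^2)+2(e_1-se_2)^2$. At $e=(1,0)$, it has two simple roots in $s$, given by $s^2=-2$. The corresponding eigenvalues of $L(e)$ are $\tau=1-1/s$, with eigenvectors $r=(1,-s)$, and $(D_eJ)r=6+6s^2=-6$. Implicit differentiation gives $(D\tau)r=-(D_eJ)r/(s^2\partial_sJ)\neq0$. The model is thus genuinely nonlinear at $(1,0)$. By Lemma~\ref{lem:rank}, this is the nonvanishing of a polynomial in $e$, so it holds on a dense set.\qed

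\subsection{Proof of Proposition~\ref{prop:est}}\label{pf:est}

Let $e_t(\theta)=(F^\theta_{s_t})^{-1}(u_t)$ and $\gamma_{ij}(\theta)=\mathrm{Cov}(\varphi_i(e_t(\theta)),s_t^j)$. Regard $\gamma(\theta)$ as an element of the Hilbert space with the norm $\|\gamma\|^2=\sum_{i,j}\omega_{ij}\gamma_{ij}^2$. By the choice of $\omega_{ij}$, it is continuously differentiable in $\theta$, and $\gamma(\theta_0)=0$. The support of $s_t$ is the closure of the range of $\alpha_2$, which is a nondegenerate interval $I$.

\textbf{Part 1.} We show that $\theta_0$ is the only zero of $\gamma$. If $\gamma(\theta)=0$, then $e_t(\theta)$ is independent of the bounded variable $s_t$. Let $\tilde e_t$ be IID with the distribution of $e_t(\theta)$. Then $F_s^\theta(\tilde e_t)\overset d=F_s(e_t)$ for almost every value $s$ of $s_t$, and by continuity for all $s\in I$. Using two distinct values of $s$ shows that $f^\theta(\tilde e_t)$ has zero mean and finite variance, and $\tilde e_t$ has full support. We thus have an observationally equivalent two-regime model with the true weights. Theorem~\ref{thm:link} gives $f^\theta=f^{\theta_0}\circ k$, so $\theta=\theta_0$ by Condition~(a).

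\textbf{Part 2.} We show that $D\gamma(\theta_0)$ is injective. Suppose $D\gamma(\theta_0)\dot\theta=0$. Write $\dot f_m=D_\theta f_m^{\theta_0}\dot\theta$ and $K_s=DF_s$, and define the vector fields
\[
U_s=K_s^{-1}\{(1-s)\dot f_1+s\dot f_2\}.
\]
The derivative of $e_t(\theta)$ in the direction $\dot\theta$ is $-U_{s_t}(e_t)$. Since $e_t$ is independent of $s_t$, the continuous function $s\mapsto\int U_s\varphi_i\,dP$, evaluated at $s_t$, is uncorrelated with all powers of $s_t$. It is therefore constant on $I$. Fix $s_0\in I$. By the choice of the $\varphi_i$, the field
\[
U_s-U_{s_0}=(s-s_0)K_s^{-1}\xi,\qquad \xi=\dot f_2-\dot f_1-(Df_2-Df_1)U_{s_0},
\]
preserves $P$ for every $s\in I$.

Near a point of $\mathcal E$, Lemma~\ref{lem:smooth} now gives $\dv(\varrho K_s^{-1}\xi)=0$ for $s\in I\setminus\{s_0\}$. Substituting $K_s^{-1}=(\adj K_s)/J$, with $J$ and $N$ evaluated at $a=(1-s,s)$, yields
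\[
N\xi=qJ,\qquad q=\varrho^{-1}\dv\{\varrho\,(\adj K_s)\,\xi\}.
\]
Here $q$ is a polynomial in $s$ of degree at most $d-1$, and the identity extends to all $s$. By Lemma~\ref{lem:rank}, $\xi=0$ at every point of $\mathcal E$ where the model is genuinely nonlinear. These points are dense, so $\xi$ vanishes identically. Then $U_s=U_{s_0}$ for all $s\in[0,1]$, and $\dot f_m=(Df_m)U_{s_0}$ for $m=1,2$. Condition~(b) gives $\dot\theta=0$.

\textbf{Part 3.} By Part~2, there is $c>0$ such that $\|\gamma(\theta)\|\geq c\|\theta-\theta_0\|$ on a small ball around $\theta_0$. This uses neither Condition~(a) nor Assumption~\ref{as:nonlin}(ii). When they hold, Part~1 and compactness extend the bound to $\Theta$, with a smaller $c$.

Let $\bar\gamma_{ij}$ be the sample covariances computed from the true $(u_t,s_t)$. By the covariance inequality for bounded mixing sequences, the sample means of $\varphi_i(e_t(\theta))$ and $\varphi_i(e_t(\theta))s_t^j$, and their derivatives in $\theta$ up to order $\dim\theta$, have variances at most $Cc_i^2/T$. Here and below, $C$ does not depend on $i$, $j$, $\theta$, or $T$. The sample mean of $s_t^j$ has variance at most $C/T$. Sobolev's inequality on finitely many balls covering $\Theta$ then gives
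\[
E\sup_{\theta\in\Theta}|\bar\gamma_{ij}(\theta)-\gamma_{ij}(\theta)|^2\leq Cc_i^2/T.
\]
Moreover, $\sup_\theta|\hat\gamma_{ij}(\theta)-\bar\gamma_{ij}(\theta)|$ is at most $Cjc_i$ times the left side of \eqref{eq:first}. Summing with the constants $\omega_{ij}$ shows that $\zeta_T=\sup_\theta\|\hat\gamma(\theta)-\gamma(\theta)\|=O_p(T^{-1/2})$. Finally,
\[
c\|\hat\theta-\theta_0\|\leq\|\gamma(\hat\theta)\|\leq\|\hat\gamma(\hat\theta)\|+\zeta_T\leq\|\hat\gamma(\theta_0)\|+\zeta_T\leq2\zeta_T,
\]
which proves the proposition.\qed

\medskip
\textbf{The logistic family.} We finish by verifying the claims made after Conditions~(a) and (b). Assumption~\ref{as:nonlin}(i) follows from (G3). By (G1), $f(\R^d)$ is an invertible affine image of the product of $d$ graphs of $\Lambda$, so it contains no algebraic arc.

For Condition~(b), write $D_\theta f^{\theta_0}\dot\theta=\boldsymbol B\,(U',V')'$, where $U$ and $V$ are affine in $(e,\kappa(e))$. This vector lies in the column space of $Df^{\theta_0}$ for all $e$ exactly when $V_j=\Lambda'(e_j)U_j$ for all $j$. Differentiating with respect to $e_j$ and $e_i$, $i\neq j$, shows that $U_j$, and hence $V_j$, depends only on $z=e_j$. The functions $1,z,\Lambda,\Lambda',z\Lambda',\Lambda\Lambda'$ are linearly independent, because $\Lambda'=\Lambda-\Lambda^2$ and $\Lambda$ is not algebraic. So $U=V=0$, and thus $\dot\theta=0$.

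For Condition~(a), suppose $f^\theta(\R^d)=f^{\theta_0}(\R^d)$. Then $f^\theta=f^{\theta_0}\circ k$ with $k=(f_1^{\theta_0})^{-1}\circ f_1^\theta$, and both $k_j$ and $\Lambda(k_j)$ are affine in $(e,\kappa(e))$. As at the end of Appendix~\ref{pf:main}, $k_j$ depends on a single coordinate $z$. The function $\Lambda(k_j)$ is affine in $(z,\Lambda(z))$ and has the range $(0,1)$, so it equals $\Lambda(z)$ or $1-\Lambda(z)$. Hence $k_j=\pm z$, and $k$ only reorders the shocks and changes their signs.

\end{document}
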